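\documentclass[11pt]{article}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Gap}{DualityGap}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Z}{\mathcal{Z}}

\title{A Short Proof of the Separation Between Best-Iterate and Random-Iterate Convergence of Optimistic Multiplicative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether learning dynamics approach equilibrium at a game-independent rate can depend on which iterate is examined. \citet{cai2025} proved that, in $2\times2$ zero-sum games with a fully mixed equilibrium, the best iterate of Optimistic Multiplicative Weights Update (OMWU) has duality gap $O(T^{-1/6})$, while a random iterate admits no polynomial rate. We give short, self-contained proofs of both statements. The upper bound uses one quantity, the largest cumulative loss difference $M$ seen up to time $T$. The iterate at which $M$ is attained has gap $O(1/M)$, and summation by parts shows that some iterate has squared gap $O(M/\sqrt T)$. Multiplying the two bounds eliminates $M$. The proof does not track the trajectory, gives explicit constants, and allows step sizes up to $\frac12$ instead of $\frac1{10}$.
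\end{abstract}

\section{Introduction}

When two no-regret learners repeatedly play a zero-sum game, their average strategies approach a Nash equilibrium. Optimistic algorithms speed this up \citep{rakhlin2013,syrgkanis2015}, and they can also make the strategies actually played converge. For Optimistic Multiplicative Weights Update (OMWU), this was shown in games with a unique equilibrium by \citet{daskalakis2019}, and with a game-dependent linear rate by \citet{wei2021}.

A rate is called \emph{uniform} if its constants do not depend on the game, beyond its size and the range of its losses. After $T$ rounds, one can ask for a uniform bound on the duality gap of
\begin{itemize}
\item the \emph{last iterate};
\item a \emph{random iterate}, in expectation over a uniformly chosen round; or
\item the \emph{best iterate} among the $T$ rounds.
\end{itemize}
For OMWU these requests have different answers, already in $2\times2$ games with a fully mixed equilibrium. \citet{cai2024} ruled out every uniform last-iterate rate. \citet{cai2025} then proved an $\Omega(1/\log T)$ lower bound for the random iterate and, as their main theorem, an $O(T^{-1/6})$ upper bound for the best iterate.

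Their proof of the upper bound has two phases, organized around the smallest equilibrium probability $\delta$. One phase passes from lower bounds on the played probabilities to interval regret, and from there to dynamic regret. The other puts the matrix in a normal form and follows the trajectory, through several cases and stages, until the gap is $O(\delta)$.

Later work obtained stronger results with further machinery.\footnote{We describe the methods of the next two papers from their main texts, not their appendices.} \citet{lazarsfeld2026} analyzed energy dissipation in local Hessian norms, for step sizes $\eta\le(216\|A\|_2+36)^{-1}$, and improved the $2\times2$ rate to $\widetilde O(T^{-1/2})$. \citet{zou2026} showed that this exponent is optimal for $2\times2$ games. The same paper proves a polynomial rate, with a very small exponent, in every fixed dimension by a multiscale argument, and raises the random-iterate lower bound to $\Omega(1)$. We ask how little is needed for the original theorem:
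\begin{center}
\itshape Can one find a good iterate of OMWU without analyzing its trajectory or its local geometry?
\end{center}

\subsection*{Contributions and Techniques}

We answer this question positively and reprove both sides of the separation from the definition of the algorithm. Table~\ref{tab:rates} compares the statements.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
 & Random iterate & Best iterate\\
\midrule
\citet{cai2025} & $\Omega(1/\log T)$ for $\eta\le\frac12$ & $O(T^{-1/6})$ for $\eta\le\frac1{10}$\\[2pt]
\citet{lazarsfeld2026} & & $\widetilde O(T^{-1/2})$ for small $\eta$\\[2pt]
\citet{zou2026} & $\Omega(1)$ for $\eta\le\frac12$ & optimal exponent $\frac12$ for small $\eta$\\[2pt]
This paper & $\Omega(1)$ for $\eta\le\frac12$ & at most $6\eta^{-1/3}T^{-1/6}$ for $\eta\le\frac12$\\
\bottomrule
\end{tabular}
\caption{Uniform rates of OMWU in $2\times2$ games with a fully mixed equilibrium. Our aim is simplicity, and we do not recover the exponent $\frac12$.}
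\label{tab:rates}
\end{table}

\paragraph{Lower bound} For each large $T$ we give a game in which the gap is at least $\frac1{400}$ throughout the second half of the run (Theorem~\ref{thm:lower}). The mechanism is that of \citet{cai2024}, and a constant lower bound is already in \citet[Proposition~2]{zou2026}. We include a three-step proof so that the whole separation is proved here.

\paragraph{Upper bound} Our main contribution is a proof of the $O(T^{-1/6})$ rate (Theorem~\ref{thm:upper}) from three short lemmas. It uses only the symmetry, boundedness and strong convexity of the entropy, so it also covers the Euclidean and Tsallis regularizers (Remark~\ref{rem:reg}).

\paragraph{Techniques} The new step is to examine the round in which a cumulative loss difference is \emph{largest}. Maximality identifies a best response in that round, and this replaces the entire analysis of the trajectory (Lemma~\ref{lem:peak}).

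The other ingredients have precedents. Balancing one good iterate near the boundary against a bound on an average is the plan of \citet{cai2025}. Lemma~\ref{lem:basic} is a form of the standard regret and path-length bound for optimistic methods \citep{rakhlin2013,syrgkanis2015,wei2021,anagnostides2022}, and our proof of it is close to the analysis of \citet{malitsky2020}. Summation by parts with bounded partial sums and square-summable increments, as in Lemma~\ref{lem:parts}, is classical, and it is one step in the general-dimension argument of \citet{zou2026}.

\section{Preliminaries}

Let $A\in[0,1]^{2\times2}$. The $x$-player minimizes $x^\top Ay$ and the $y$-player maximizes it, so their loss vectors are $\ell_x=Ay$ and $\ell_y=-A^\top x$. We write $x=(p,1-p)$ and $y=(q,1-q)$, and identify the profile with $z=(p,q)\in\Z:=[0,1]^2$. The norm $\|\cdot\|$ is Euclidean. The vector of \emph{loss differences} is
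\[
e(z):=\bigl(\ell_x[1]-\ell_x[2],\ \ell_y[1]-\ell_y[2]\bigr)\in[-1,1]^2 .
\]
By bilinearity, $\ip{e(z)}{z-z'}=x^\top Ay'-(x')^\top Ay$. Hence the duality gap satisfies
\begin{equation}\label{eq:gap}
\Gap(z):=\max_{y'}x^\top Ay'-\min_{x'}(x')^\top Ay=\max_{z'\in\Z}\ip{e(z)}{z-z'}\le\sqrt2\,\|e(z)\| .
\end{equation}
A Nash equilibrium is a profile with zero gap. Throughout, $A$ has a \emph{fully mixed} equilibrium $z^*=(p^*,q^*)\in(0,1)^2$. Both players are indifferent there, so $e(z^*)=0$. With $\kappa:=A_{11}-A_{12}-A_{21}+A_{22}\in[-2,2]$, this gives
\begin{equation}\label{eq:e}
e(z)=\kappa\,(q-q^*,\ p^*-p),\qquad \ip{e(z)}{z-z^*}=0,\qquad \|e(z)-e(z')\|\le2\|z-z'\| .
\end{equation}

\paragraph{Online learning dynamics} Let $z_t=(p_t,q_t)$ be the profile in round $t\ge1$. Set $e_0=E_0=0$ and
\[
e_t:=e(z_t),\qquad E_t:=e_1+\dots+e_t,\qquad d_t:=e_t-e_{t-1}.
\]
Let $r(p):=p\log p+(1-p)\log(1-p)$ and $R(z):=r(p)+r(q)$. Then $-\log2\le r\le0$ and $r''\ge4$, so $R$ is $4$-strongly convex. As in \citet{cai2025}, OMWU with step size $\eta$ is optimistic follow-the-regularized-leader with regularizer $R$:
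\begin{equation}\label{eq:omwu}
z_t=\argmin_{z\in\Z}\bigl\{\eta\ip{S_t}{z}+R(z)\bigr\},\qquad S_t:=E_{t-1}+e_{t-1}=E_t-d_t. \tag{OMWU}
\end{equation}
Equivalently, $z_t[i]=\sigma(-\eta S_t[i])$, where $\sigma(u):=1/(1+\exp(-u))$. In particular, $z_1=(\frac12,\frac12)$ is the uniform initialization.

\paragraph{Notions of convergence} A uniform last-, random- or best-iterate rate is a bound, valid for all games in the class, on
\[
\Gap(z_T),\qquad \frac1T\sum_{t=1}^T\Gap(z_t),\qquad\text{or}\qquad \min_{1\le t\le T}\Gap(z_t),
\]
respectively.

\section{Lower Bound for the Random Iterate}\label{sec:lower}

We begin with the negative side of the separation.

\begin{theorem}\label{thm:lower}
Let $0<\eta\le\frac12$ and $T\ge5000/\eta$. There is a game $A\in[0,1]^{2\times2}$ with a fully mixed Nash equilibrium on which OMWU satisfies $\Gap(z_t)\ge\frac1{400}$ for all $T/2\le t\le T$. In particular,
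\[
\frac1T\sum_{t=1}^T\Gap(z_t)\ge\frac1{800}.
\]
\end{theorem}

This implies the $\Omega(1/\log T)$ bound of \citet[Theorem~1]{cai2025}. Taking $t=T$ also rules out a uniform last-iterate rate.

\subsection{Proof Overview}

We use the game
\begin{equation}\label{eq:hard}
A=\begin{bmatrix}1-\delta&0\\ \lambda-\delta&\lambda\end{bmatrix},\qquad \lambda=\frac1{200},\qquad \delta=\frac{25}{\eta T},
\end{equation}
whose equilibrium is $(p^*,q^*)=(\delta,\lambda)$. Because $\delta$ is small, $q_t$ can only decrease slowly, and it stays well above $\lambda$ for the first $T/25$ rounds. The loss accumulated in those rounds keeps $p_t$ negligible until time $T$. As a result, $q_t$ falls well below $\lambda$ by time $T/2$ while the $x$-player fails to respond. Appendix~\ref{app:lower} gives the full proof.

\section{Upper Bound for the Best Iterate}\label{sec:upper}

We now prove the main theorem. It contains \citet[Theorem~3]{cai2025}, which is the case $\eta\le\frac1{10}$ with an unspecified constant.

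\begin{theorem}\label{thm:upper}
Let $A\in[0,1]^{2\times2}$ have a fully mixed Nash equilibrium, and run OMWU from the uniform initialization with step size $0<\eta\le\frac12$. For every $T\ge1$,
\[
\min_{1\le t\le T}\Gap(z_t)\le6\,\eta^{-1/3}\,T^{-1/6}.
\]
\end{theorem}

\subsection{Proof Overview}

Fix $T$ and define
\[
\gamma:=\min_{1\le t\le T}\Gap(z_t),\qquad M:=\max_{1\le t\le T}\|E_t\|_\infty .
\]
Lemmas~\ref{lem:peak} and~\ref{lem:parts} below show that
\[
\eta M\gamma\le6\qquad\text{and}\qquad \gamma^2\sqrt T\le23M .
\]

\paragraph{Combining the two bounds} Together they give $\eta\gamma^3\sqrt T\le23\,\eta M\gamma\le138<6^3$, which is Theorem~\ref{thm:upper}.

\medskip
Both lemmas use the following standard inequality. Its proof, a telescoping sum, is in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:basic}
For all $t\ge1$ and $z\in\Z$, we have $\displaystyle\ \eta\ip{E_t}{z^*-z}+\frac18\sum_{s=1}^t\|d_s\|^2\le2$.
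\end{lemma}

\subsection{First Bound: The Round That Attains the Maximum}

When an action's cumulative disadvantage peaks, the action has little weight and is still the weakly worse of the two. Its owner is therefore nearly best-responding. The action also has little weight in equilibrium, so the opponent is nearly indifferent.

\begin{lemma}\label{lem:peak}
$\eta M\gamma\le6$.
\end{lemma}

\begin{proof}
Choose $t\in[1,T]$ with $\|E_t\|_\infty=M$. The dynamics and the gap are preserved by relabeling a player's actions, and by exchanging the players (replace $A_{ij}$ by $1-A_{ji}$). So we may assume $E_t[1]=M$. By maximality,
\[
e_t[1]=E_t[1]-E_{t-1}[1]\ge0 .
\]
Therefore \eqref{eq:gap} and \eqref{eq:e} give
\[
\gamma\le\Gap(z_t)\le p_t\,e_t[1]+|e_t[2]|\le p_t+2|p_t-p^*|\le3\max\{p_t,p^*\}.
\]
It remains to bound $\eta Mp^*$ and $\eta Mp_t$ by $2$. Lemma~\ref{lem:basic} with $z=(0,q^*)$ gives $\eta Mp^*\le2$. Comparing $z_t$ with $(0,q_t)$ in \eqref{eq:omwu} gives
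\[
\eta\,(M-d_t[1])\,p_t\le r(0)-r(p_t)\le\log2 .
\]
Since $\eta\,|d_t[1]|\le1$, we get $\eta Mp_t\le1+\log2\le2$.
\end{proof}

\subsection{Second Bound: Summation by Parts}

A slowly varying sequence with small partial sums must itself be small on average.

\begin{lemma}\label{lem:parts}
$\gamma^2\sqrt T\le23M$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic} with $z=z^*$ gives $\sum_{s=1}^T\|d_s\|^2\le16$, so $\sum_{s=1}^T\|d_s\|\le4\sqrt T$ by Cauchy--Schwarz. Since $e_t=d_1+\dots+d_t$,
\[
\sum_{t=1}^T\|e_t\|^2=\sum_{1\le s\le t\le T}\ip{d_s}{e_t}=\sum_{s=1}^T\ip{d_s}{E_T-E_{s-1}}\le4\sqrt T\cdot2\sqrt2\,M .
\]
By \eqref{eq:gap}, the left side is at least $T\gamma^2/2$. Hence $\gamma^2\sqrt T\le16\sqrt2\,M\le23M$.
\end{proof}

\begin{remark}[Other regularizers]\label{rem:reg}
Let $r:[0,1]\to[-B,0]$ be any continuous, $4$-strongly convex function with $r(p)=r(1-p)$, and put $C=2B+1$. The same proofs give Lemma~\ref{lem:basic} with right side $C$, and then $\eta M\gamma\le3C$ and $\gamma^2\sqrt T\le16\sqrt C\,M$. Thus $\gamma\le4\sqrt C\,\eta^{-1/3}T^{-1/6}$ for $\eta\le\frac12$. Shifting $r$, or multiplying $r$ and $\eta$ by the same positive factor, does not change the iterates. So the uniform $O(T^{-1/6})$ rate also holds for the squared Euclidean regularizer ($r''=2$) with $\eta\le\frac14$, and for the Tsallis regularizer of parameter $\beta\in(0,1)$ ($r''\ge4\beta$) with $\eta\le\frac\beta2$.
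\end{remark}

\section{Conclusion and Discussion}

The $O(T^{-1/6})$ best-iterate rate follows from one standard inequality, one extremal choice of round, and one summation by parts. The restriction to two actions matters in Lemma~\ref{lem:peak}, where knowing that one action has little weight nearly determines a player's strategy. We do not know whether an equally short argument gives the $\widetilde O(T^{-1/2})$ rate of \citet{lazarsfeld2026}, or the fixed-dimension rates of \citet{zou2026}.

\appendix

\section{Missing Proof in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\eta T\ge5000$, we have $\delta\le\lambda$, so the matrix \eqref{eq:hard} has entries in $[0,1]$. Its loss differences are $e(p,q)=(q-\lambda,\ \delta-p)$, so $z^*=(\delta,\lambda)$ is a fully mixed equilibrium. Put $N:=T/25=1/(\eta\delta)$. Recall that $S_1=0$, and that for $t\ge2$ the vector $S_t$ is the sum of the $t$ terms $e_1,\dots,e_{t-1},e_{t-1}$. We also use $\sigma(u)\le\exp(u)$.

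\paragraph{Step 1: $q_t$ decreases slowly.} Every $e_s[2]$ is at most $\delta$, so $q_t\ge\sigma(-t/N)$. For $1\le t\le N$, this gives $e_t[1]\ge\sigma(-1)-\lambda\ge\frac14$.

\paragraph{Step 2: the sum of the $p_t$ is bounded.} For $t\le N$, Step 1 gives $S_t[1]\ge(t-1)/4$. Since $e_s[1]\ge-\lambda$ always holds, for $N<t\le T$ it gives
\[
S_t[1]\ge\frac{N-1}4-\lambda T=\frac T{200}-\frac14 .
\]
As $p_t\le\exp(-\eta S_t[1])$, we obtain
\[
\eta\sum_{t=1}^Tp_t\le\frac{\eta}{1-\exp(-\eta/4)}+\eta T\exp\Bigl(\frac18-\frac{\eta T}{200}\Bigr)\le(4+\eta)+\frac12\le5 .
\]
The second inequality uses $1/(1-\exp(-u))\le1+1/u$ for $u>0$, and $\eta T\ge5000$.

\paragraph{Step 3: $q_t$ overshoots.} For $T/2\le t\le T$,
\[
-\eta S_t[2]=\eta\sum_{s=1}^{t-1}p_s+\eta p_{t-1}-\frac tN\le5+\frac12-\frac{25}2=-7,
\]
so $q_t\le\exp(-7)<10^{-3}$. Take $z'=(1,\lambda)$ in \eqref{eq:gap}. Since $\ip{e_t}{z_t-z^*}=0$,
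\[
\Gap(z_t)\ge\ip{e_t}{z^*-z'}=(1-\delta)(\lambda-q_t)\ge\frac1{400}.
\]
At least $T/2$ rounds lie in this range, which gives the bound on the average.
\end{proof}

\section{Missing Proof in Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Define
\[
\Psi_t(z):=\eta\ip{E_t}{z^*-z}-R(z),\qquad V_t:=\Psi_t(z_t)+\tfrac1{16}\|d_t\|^2 .
\]
By \eqref{eq:omwu}, $z_t$ maximizes the $4$-strongly concave function $\Psi_t(z)+\eta\ip{d_t}{z}$ over $\Z$. Hence, for every $z\in\Z$,
\begin{equation}\label{eq:step}
\Psi_t(z)\le\Psi_t(z_t)+\eta\|d_t\|\,\|z-z_t\|-2\|z-z_t\|^2\le V_t-\|z-z_t\|^2,
\end{equation}
where we used $\eta\le\frac12$ and $\frac12ab\le\frac1{16}a^2+b^2$. By \eqref{eq:e}, we have $\Psi_{t+1}(z_{t+1})=\Psi_t(z_{t+1})$ and $\|z_{t+1}-z_t\|\ge\frac12\|d_{t+1}\|$. Taking $z=z_{t+1}$ in \eqref{eq:step} therefore gives
\[
V_{t+1}\le V_t-\bigl(\tfrac14-\tfrac1{16}\bigr)\|d_{t+1}\|^2\le V_t-\tfrac18\|d_{t+1}\|^2 .
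\]
Since $\Psi_1(z_1)=-R(z_1)\le2\log2$ and $\|d_1\|^2=\|e_1\|^2\le2$, summing yields
\[
V_t+\frac18\sum_{s=1}^t\|d_s\|^2\le V_1+\frac18\|d_1\|^2\le2\log2+\frac38\le2 .
\]
Finally, $R\le0$ and \eqref{eq:step} give $\eta\ip{E_t}{z^*-z}\le\Psi_t(z)\le V_t$.
\end{proof}

\end{document}
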